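# Optimal Multi-Objective Bayesian Experimental Design with Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the selection of $n$ experiments in a Bayesian linear or Gaussian process model, with the goal of minimising the largest of $M$ posterior variances. The standard approach is to solve a convex relaxation and round its solution. We determine the worst-case relative loss due to rounding. It is

$$\Theta\Big(\min\Big\{\frac{d+M}{n},\ \sqrt{\frac dn}\Big\}\Big),$$

where $d$ is the *effective* dimension of the fractional design. The ambient dimension plays no role. For the Bayesian A-, C-, D- and V-criteria, this reduces the budget needed for loss $\varepsilon$ from $O(d/\varepsilon+\log(1/\varepsilon)/\varepsilon^2)$ to the optimal $O(d/\varepsilon)$. For the G- and E-criteria, it gives a budget of $O(d/\varepsilon^2)$. The rate is attained by a deterministic polynomial-time algorithm that keeps a separate tangent for each objective and allows vector-valued experiments. When experiments may be repeated, we also show that the dependence on $M$ becomes logarithmic if $d$ is replaced by the maximum information gain.

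## 1 Introduction

In experimental design, an agent chooses a few measurements from a large pool in order to estimate an unknown vector in $\mathbb R^D$. Choosing whole measurements is a hard combinatorial problem, whereas choosing fractions of measurements is a convex one. A central question is how large the budget must be for a fractional design to be rounded at little cost. Most known answers require a budget larger than $D$, which makes them vacuous for kernel models. In this paper, we determine the required budget in terms of the effective dimension.

**Motivation.** Consider placing sensors to monitor a pollutant, modelled as a Gaussian process, at $M$ sites. Every site needs an accurate prediction, so each contributes an objective. The feature space is infinite-dimensional, but the prior leaves only a few directions in which data matter. The same design problem arises in elimination algorithms for kernel bandits, where the objectives are the variances of the estimated gaps.

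### 1.1 Overview of Existing Works

Classical apportionment rounds any design with loss $\varepsilon$ once $n\gtrsim D^2/\varepsilon$ (Pukelsheim, 2006). Allen-Zhu et al. (2021) showed that $n\gtrsim D/\varepsilon^2$ suffices for all the usual criteria; see also Lau and Zhou (2020). Both procedures are used in linear bandits (Fiez et al., 2019). Without a prior, $D/\varepsilon$ is the right order for the A- and D-criteria, and $D/\varepsilon^2$ for the E-criterion (Nikolov et al., 2019; Madan et al., 2019; Lau and Zhou, 2022). Lau, Wang and Zhou (2023) obtained $\min\{pD/\varepsilon,D/\varepsilon^2\}$ for the $p$-norm criterion. They also asked whether local search gives better guarantees for other variants, including Bayesian design.

The closest work is that of Dereziński, Liang and Mahoney (2020). Using regularised determinantal point processes, they showed that
$$n\gtrsim \frac d\varepsilon+\frac{\log(1/\varepsilon)}{\varepsilon^2}$$
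suffices for a single Bayesian A-, C-, D- or V-criterion, with $d$ the effective dimension. Their method controls expectations, and does not cover the maximum of several criteria. Camilleri et al. (2021) treat such maxima in kernel spaces, either by changing the estimator or by projecting before rounding, and lose constant factors.

Dimension-free spectral approximations are also known. Cohen et al. (2016) obtain them with real weights, which do not describe a set of experiments. Kyng et al. (2020) give a non-constructive rounding theorem for rank-one matrices.

Our starting point comes from a different problem. In multi-objective best arm identification, Chen, Karthik, Chee and Tan (2025) optimise a minimum of many smooth functions, whose curvature may be infinite. They replace *each* function by its own tangent, and show that the error is governed by the largest curvature of a *single* function. We apply this principle to rounding, and combine it with two ideas from discrepancy theory. The first is that few constraints leave few fractional variables (Beck and Fiala, 1981). The second is that a trace bound gives many directions of small curvature (Pesenti and Vladu, 2023; Lau, Wang and Zhou, 2024).

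### 1.2 Our Contributions

We prove that any fractional design can be rounded so that *none* of $M$ posterior variances increases, using $O(d+M)$ additional experiments. The budgets below follow from this theorem and its version for general criteria. Constants are omitted.

| Criterion | Earlier budget | This paper |
|---|---|---|
| Bayesian A, C, D, V | $d/\varepsilon+\log(1/\varepsilon)/\varepsilon^2$ | $d/\varepsilon$ |
| Largest of $M$ variances | $\min\{D^2/\varepsilon,\ D/\varepsilon^2\}$ | $\min\{(d+M)/\varepsilon,\ d/\varepsilon^2\}$ |
| Bayesian E | $\min\{D^2/\varepsilon,\ D/\varepsilon^2\}$ | $d/\varepsilon^2$ |
| $p$-norm | $pD/\varepsilon$, without a prior | $pd/\varepsilon$ (existence) |

A lower bound shows that the second row is tight in all three parameters. We also prove that, with repetitions, the loss is $\widetilde O(\gamma/n)$ for polynomially many objectives, where $\gamma$ is bounded by the maximum information gain.

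## 2 Preliminaries and Problem Setup

There are $K$ experiments. Experiment $i$ has a nonzero $D\times D$ information matrix $A_i\succeq0$ of any rank, and a capacity $c_i\in\mathbb N\cup\{\infty\}$. A scalar measurement with feature $x_i$ has $A_i=x_ix_i^\top$. Unless stated otherwise, the prior precision $\Lambda$ is positive definite. For a *design* $w\in\mathbb R_+^K$, let
$$|w|=\sum_iw_i,\qquad B(w)=\Lambda+\sum_iw_iA_i,\qquad \tau_i(w)=\operatorname{tr}\big(A_iB(w)^{-1}\big).$$
We call $\tau_i$ the *leverage* of experiment $i$. The *effective dimension* of $w$ is
$$d(w)=\sum_iw_i\tau_i(w).$$
For $\Lambda\succ0$ it is at most $D$. A design is *feasible* if $|w|\le n$ and $w_i\le c_i$ for all $i$. Kernel models fit this setup after restricting to the span of the candidate and target features.

A *criterion* is a positive $C^2$ function on positive definite matrices with $\nabla f\preceq0$ and $f(tB)=f(B)/t$ for $t>0$. We abbreviate $f(B(w))$ as $f(w)$. Directional derivatives are written $f'[E]$ and $f''[E]$.

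**Definition 2.1 (Curvature).** A criterion has curvature at most $\kappa\ge1$ if, at every $B\succ0$ and for every symmetric $E$ with $f'[E]=0$,
$$f''[E]\le2\kappa\operatorname{tr}\big(-\nabla f(B)\,EB^{-1}E\big).$$

The main examples are as follows.

- A *linear criterion* is $\operatorname{tr}(QB^{-1})$ with $0\ne Q\succeq0$. Direct differentiation gives $\kappa=1$. Posterior variances and the A-, C- and V-criteria are linear.
- A D-criterion is $\det(Y^\top B^{-1}Y)^{1/r}$, where $Y$ has full column rank $r$. By the AM–GM inequality, it is bounded above by a linear criterion that agrees with it at any chosen $B(w)$. Our upper bounds for linear criteria therefore apply to it.
- For $p\ge1$, the $p$-norm criterion $(\operatorname{tr}B^{-p})^{1/p}$ has curvature at most $(p+1)/2$; see Appendix A.

Given criteria $f_1,\dots,f_M$, let $\mathrm{FRAC}$ and $\mathrm{OPT}$ be the minima of $\max_jf_j$ over feasible designs and feasible integer designs, respectively. Our interest is in the worst-case loss
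$$\ell(n,d,M)=\sup\Big(1-\frac{\mathrm{FRAC}}{\mathrm{OPT}}\Big).$$
The supremum is over instances with $M$ linear criteria, and arbitrary $K$ and $D$, that have an optimal fractional design of effective dimension at most $d$.

## 3 Lower Bound

**Proposition 3.1.** For all integers $n\ge d\ge2$ and $M\ge1$,
$$\ell(n,d,M)\ge\frac1{14}\min\Big\{\frac{d+M}n,\ \sqrt{\frac dn}\Big\}.$$

The proof is in Appendix B. It uses only scalar measurements, isotropic priors and rank-one matrices $Q_j$.

**Remark 1.** The term $M/n$ arises because of the prior. Many weak experiments can each be indispensable to one objective while adding little to the effective dimension. Consequently, about $d/\varepsilon$ objectives already force a budget of order $d/\varepsilon^2$.

## 4 Achievability: Proposed Method

We now describe our algorithm, MO-Round. In Sections 4.1 and 4.2 and in Theorem 4.1, $\Lambda$ may be *any symmetric matrix* with $B(w)\succ0$, and $d(w)$ is defined by the same formula.

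### 4.1 Surrogate Size and Potential

**Preprocessing.** Absorb $\lfloor w\rfloor$ into $\Lambda$, let $u=w-\lfloor w\rfloor$, and discard the zero coordinates. Compute each $\tau_i=\tau_i(w)$ once. For every $i$ with $\tau_i>1$, do the following.

- If $u_i\tau_i\ge1$, raise $u_i$ to one and absorb the experiment into $\Lambda$.
- Otherwise, replace $(A_i,u_i)$ by $(A_i/\tau_i,\ u_i\tau_i)$.

If a rescaled experiment is selected later, we run the original one, which can only increase $B$.

Call the resulting vector $u^0$, and let $K$ now denote its length. If it is empty, we are done. Let $n_0$ be the number of absorbed experiments. The matrix $B$ has not decreased, and each change has added at most $u_i\tau_i$ to the size. Hence
$$n_0+|u^0|\le|w|+d(w),\qquad \sum_iu^0_i\tau_i(u^0)\le d(w),\qquad \tau_i(u^0)\le1.\tag{1}$$

**Surrogate size.** Chen et al. (2025) keep their curvatures finite by keeping all weights away from zero. Rounding must send weights to zero, so we instead pay for curvature in advance. Let
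$$g(\sigma)=\log(1+30\kappa\sigma),\qquad \psi(x,\tau)=x+(1-x)\,g(x\tau).$$
The *surrogate size* of $u\in[0,1]^K$ is
$$J(u)=\sum_i\psi\big(u_i,\tau_i(u)\big).$$
It is modelled on the expected size of the point process of Dereziński et al. (2020), and satisfies
$$|u|\le J(u)\le|u|+30\kappa\sum_iu_i\tau_i(u).\tag{2}$$

A coordinate is *free* if $0<u_i<1$. A free coordinate is *saturated* if $\psi(u_i,\tau_i(u))\ge1$. Raising a saturated coordinate to one does not increase $J$. Indeed, its own term becomes one, no leverage increases, and $\psi$ is nondecreasing in $\tau$.

**Potential.** We add the linear criterion $f_0(B)=\operatorname{tr}(B(u^0)B^{-1})$, which keeps $B$ away from singularity. For a positive integer $q$, let
$$\Phi(u)=J(u)+\frac1K\sum_iu_i(1-u_i)+\frac1{M+1}\sum_{j=0}^M\Big(\frac{f_j(u)}{f_j(u^0)}\Big)^q.\tag{3}$$

### 4.2 Update and Stopping Rules

The parameter $q$ and a step size $\delta$ are specified in Appendix C. Starting from $u^0$, MO-Round repeatedly performs the first applicable step below.

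1. If a free coordinate is within $\delta$ of $0$ or $1$, move it there.
2. If a free coordinate is saturated, raise it to one.
3. If at most $2M+2$ coordinates are free, raise all of them to one and stop.
4. If some free $i$ has $|\partial_i\Phi|>1/2$, move $u_i$ by $\delta$ in the direction of descent.
5. Among unit vectors $h$ supported on the free coordinates and satisfying
$$f_j'[h]=0\qquad\text{for }j=0,\dots,M,$$
find one that minimises $\Phi''[h]$. Choose its sign so that $\Phi'[h]\le0$, and replace $u$ by $u+\delta h$.

Step 5 is an eigenvector computation on the intersection of the individual tangent spaces.

### 4.3 Performance of MO-Round

We count real arithmetic operations, logarithms and eigendecompositions as elementary operations.

**Theorem 4.1.** Let $\Lambda$ be symmetric, let $B(w)\succ0$, and let $f_1,\dots,f_M$ have curvature at most $\kappa$, where $M\ge0$. There is an integer design $N$ with $\lfloor w\rfloor\le N\le\lceil w\rceil$ and $B(N)\succ0$ such that
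$$|N|\le|w|+31\kappa\,d(w)+2M+5,\qquad f_j(N)\le f_j(w)\quad\text{for all }j.$$
For linear criteria and any $\xi\in(0,1]$, MO-Round finds such an $N$, with $(1+\xi)f_j(w)$ in place of $f_j(w)$, in $\mathrm{poly}(K,D,M,1/\xi)$ operations.

Allowing an indefinite $\Lambda$ lets us shift the prior, in the manner of the barrier of Batson et al. (2012).

**Corollary 4.2.** For every design $w$ and $\varepsilon\in(0,1)$, one can find in polynomial time an integer design $N\le\lceil w\rceil$ with
$$B(N)\succeq(1-\varepsilon)B(w),\qquad |N|\le|w|+\frac{31\,d(w)}{\varepsilon}+5.$$

Together with Proposition 3.1, these two results determine the loss.

**Theorem 4.3.** Let $w$ be feasible, let $d\ge\max\{1,d(w)\}$, and let $f_1,\dots,f_M$ have curvature at most $\kappa$. There is a feasible integer design $N$ with $(1-\varepsilon)f_j(N)\le f_j(w)$ for all $j$, where
$$\varepsilon=\min\Big\{\frac{31\kappa d+2M+5}n,\ 12\sqrt{\frac dn}\Big\}.$$
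Consequently, for all integers $n\ge d\ge2$ and $M\ge1$,
$$\ell(n,d,M)=\Theta\Big(\min\Big\{\frac{d+M}n,\ \sqrt{\frac dn}\Big\}\Big).$$

**Remark 2.** The bound $12\sqrt{d/n}$ holds in the semidefinite order. It therefore covers all criteria at once, as well as the nonsmooth E-criterion $\lambda_{\max}(B^{-1})$.

Kernel bandits are usually analysed through a larger notion of dimension. Let
$$\gamma=\max\Big\{1,\ \max_{v\ge0,\ |v|\le n}d(v)\Big\}.$$
Since $x/(1+x)\le\log(1+x)$, the inner maximum is at most $\max_{|v|\le n}\log\det(\Lambda^{-1}B(v))$, the fractional form of the maximum information gain. In terms of $\gamma$, the dependence on $M$ is much milder.

**Theorem 4.4.** Suppose all capacities are infinite and $f_1,\dots,f_M$ are linear. For every feasible $w$, there is a feasible integer design $N$ such that, for a universal constant $C$ and all $j$,
$$\Big(1-\frac{C\gamma\sqrt{\log(2Mn)\log(2n)}}{n}\Big)f_j(N)\le f_j(w).$$

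The proofs are in Appendices C, D and E. The first instance in Appendix B shows that Theorem 4.4 is tight up to its logarithmic factors.

## 5 Proof Sketch of Theorem 4.1

The proof has two steps. First, we show that the concavity of $J$ absorbs the curvature of any combination of objectives on half of the available directions. Second, we intersect these directions with the tangent spaces.

For a direction $h$ and a matrix $W\succeq0$, write
$$E=\sum_ih_iA_i,\qquad T_W(h)=\operatorname{tr}(WEB^{-1}E).$$

**Lemma 5.1.** Let $B(u)\succ0$, and suppose $u$ has $m$ free coordinates, none saturated. Let $W\succeq0$ and $s\ge0$ satisfy
$$\operatorname{tr}(WA_i)\le\partial_iJ(u)+1+s\qquad\text{for every free }i.$$
Then there is a subspace of dimension at least $m/2$, consisting of vectors supported on the free coordinates, on which
$$J''[h]+2\kappa T_W(h)\le4\kappa s\sum_i\tau_ih_i^2.$$

The lemma involves neither the dimension nor the number of objectives. Each objective then costs only one linear constraint.

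**Lemma 5.2.** Let $B(u)\succ0$, and suppose $u$ has more than $2M+2$ free coordinates, none saturated. If $|\partial_i\Phi(u)|\le1/2$ for every free $i$, then the vector in Step 5 exists and satisfies $\Phi''[h]\le-2/K$.

Thus $\Phi$ can be decreased until only $2M+2$ coordinates are free. Its first term bounds the size of the design, and its last term bounds the objectives.

## 6 Conclusions and Future Work

We determined the integrality gap of multi-objective Bayesian design, up to universal constants, in terms of the budget, the effective dimension and the number of objectives. Our constants and running time are not optimised. Theorem 4.4 is an existence result that uses repetitions. It would be useful to sharpen its logarithmic factors for general priors and to extend it to finite capacities.

## References

- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*.
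- N. Bansal, H. Jiang and R. Meka (2023). Resolving matrix Spencer conjecture up to poly-logarithmic rank. *STOC*.
- J. Batson, D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*.
- J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics*.
- R. Camilleri, J. Katz-Samuels and K. Jamieson (2021). High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
- Z. Chen, P. N. Karthik, Y. M. Chee and V. Y. F. Tan (2025). Optimal multi-objective best arm identification with fixed confidence. arXiv:2501.13607.
- M. Cohen, J. Nelson and D. Woodruff (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.
- M. Dereziński, F. Liang and M. Mahoney (2020). Bayesian experimental design using regularized determinantal point processes. *AISTATS*.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff (2019). Sequential experimental design for transductive linear bandits. arXiv:1906.08399.
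- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- R. Kyng, K. Luh and Z. Song (2020). Four deviations suffice for rank 1 matrices. *Advances in Mathematics*.
- L. C. Lau, R. Wang and H. Zhou (2023). Experimental design for any $p$-norm. arXiv:2305.01942.
- L. C. Lau, R. Wang and H. Zhou (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
- L. C. Lau and H. Zhou (2020). A spectral approach to network design. arXiv:2003.07810.
- L. C. Lau and H. Zhou (2022). A local search framework for experimental design. *SIAM Journal on Computing*.
- V. Madan, M. Singh, U. Tantipongpipat and W. Xie (2019). Combinatorial algorithms for optimal design. *COLT*.
- A. Nikolov, M. Singh and U. Tantipongpipat (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
- L. Pesenti and A. Vladu (2023). Discrepancy minimization via regularization. *SODA*.
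- F. Pukelsheim (2006). *Optimal Design of Experiments*. SIAM.

## Appendix A: Curvature of the $p$-Norm Criterion

Definition 2.1 involves only tangent directions, so its inequality is unchanged by taking a positive power of $f$. It therefore suffices to consider $f(B)=\operatorname{tr}B^{-p}$.

Diagonalise $B^{-1}$, with eigenvalues $\alpha_k$. The standard formula for the Hessian of a trace function gives
$$f''[E]=p\sum_{k,l}E_{kl}^2\,\alpha_k\alpha_l\,\frac{\alpha_k^{p+1}-\alpha_l^{p+1}}{\alpha_k-\alpha_l},$$
with the quotient defined by continuity. Since $t^p$ is convex, the quotient is at most $(p+1)(\alpha_k^p+\alpha_l^p)/2$. As $-\nabla f=pB^{-p-1}$, we obtain $f''[E]\le(p+1)\operatorname{tr}(-\nabla f\,EB^{-1}E)$. ∎

## Appendix B: Proof of Proposition 3.1

All capacities in the following two instances equal one.

**First instance.** Let $D=d$ and $\Lambda=\alpha^3I$, with $\alpha>0$ small. The pool contains $n$ copies of $e_1e_1^\top$ and one copy of $e_ke_k^\top$ for each $k=2,\dots,d$. Every objective equals $y^\top B^{-1}y$, where $y=(1,\alpha,\dots,\alpha)$.

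Put weight $\alpha$ on each of the last $d-1$ experiments and the remaining weight on the first coordinate. This gives
$$\mathrm{FRAC}\le\frac1{n-(d-1)\alpha}+(d-1)\alpha.$$
An integer design that omits one of these $d-1$ experiments has value at least $1/\alpha$. One that includes all of them has value at least $1/(\alpha^3+n-d+1)$. Letting $\alpha\downarrow0$,
$$\ell(n,d,M)\ge\frac{d-1}n\ge\frac d{2n}.\tag{4}$$

**Second instance.** Suppose $M\ge2$, and let
$$m=\min\big\{M-1,\ \lfloor\sqrt{(d-1)n}\rfloor\big\},\qquad \alpha=\frac{d-1}m.$$
Then $1\le m\le n$, $\alpha\ge m/n$, and $m\ge\frac13\min\{M,\sqrt{dn}\}$.

Let $D=m+1$ and $\Lambda=I$. The pool contains $n$ copies of $e_0e_0^\top$ and one copy of $\alpha e_ke_k^\top$ for each $k=1,\dots,m$. Every design within the capacities has effective dimension at most $1+m\alpha=d$. The objectives, repeated if necessary to make $M$ of them, are
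$$(1+n-m/2)(B^{-1})_{00}\qquad\text{and}\qquad(1+\alpha/2)(B^{-1})_{kk},\quad 1\le k\le m.$$

Putting weight $1/2$ on each of the last $m$ experiments and the rest on coordinate zero gives $\mathrm{FRAC}\le1$. An integer design either omits one of these experiments or has at most $n-m$ measurements of coordinate zero. Therefore
$$\mathrm{OPT}\ge\min\Big\{1+\frac\alpha2,\ \frac{1+n-m/2}{1+n-m}\Big\},$$
and
$$\ell(n,d,M)\ge\min\Big\{\frac\alpha{2+\alpha},\ \frac{m/2}{1+n-m/2}\Big\}\ge\frac m{4n}\ge\frac{\min\{M,\sqrt{dn}\}}{12n}.\tag{5}$$
For $M=1$, the last bound already follows from (4). Combining (4) and (5) through $\max\{x/2,y/12\}\ge(x+y)/14$ proves the proposition. ∎

Both bounds remain valid with infinite capacities. In the second instance, any design of value at most one must give each coordinate exactly the weight above. The optimum and its effective dimension are therefore unchanged.

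## Appendix C: Proof of Theorem 4.1

### C.1 Proof of Lemma 5.1

The terms of $J$ for coordinates in $\{0,1\}$ do not depend on the leverages. All sums below are therefore over free coordinates.

**Step 1: Derivatives of $\psi$.** Let $\beta=10\kappa$. For a free coordinate, write $x=u_i$, $\tau=\tau_i$, $\sigma=x\tau$ and $b_i=g'(\sigma)$. The coordinate is not saturated, so $g(\sigma)<1$. Since $g'=30\kappa e^{-g}$,
$$\beta\le b_i\le3\beta,\qquad g''(\sigma)=-b_i^2,\qquad0\le\sigma b_i\le1.$$
Differentiating,
$$\begin{aligned}
\psi_x&=1-g+(1-x)\tau b_i\ \le\ 1+\tau b_i,\\
\psi_{xx}&=-2\tau b_i-(1-x)\tau^2b_i^2\ \le\ -\tau b_i(1+\tau b_i),\\
\psi_\tau&=x(1-x)b_i\ \ge\ 0,\\
\psi_{\tau\tau}&=-x^2(1-x)b_i^2\ \le\ 0,\\
\psi_{x\tau}&=b_i\big(1-2x-(1-x)\sigma b_i\big).
\end{aligned}$$
Let $\Delta_i=\tau_ib_i(1+\tau_ib_i)>0$ and $a_i=\psi_{x\tau}(u_i,\tau_i)$. The last bracket lies between $-x$ and $1-2x$, so $|a_i|\le b_i$.

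**Step 2: Derivatives of $J$.** Define
$$G_{il}=\operatorname{tr}(A_iB^{-1}A_lB^{-1}),\qquad V=\sum_l\psi_\tau(u_l,\tau_l)\,B^{-1}A_lB^{-1}\succeq0.$$
The matrix $G$ is the Gram matrix of the matrices $B^{-1/2}A_iB^{-1/2}$. Hence $G\succeq0$ and $G_{ii}\le\tau_i^2$. We also have
$$\tau_i'[h]=-(Gh)_i,\qquad\tau_i''[h]=2\operatorname{tr}(B^{-1}A_iB^{-1}EB^{-1}E).$$
With $\circ$ denoting the coordinatewise product, the chain rule gives
$$\partial_iJ=\psi_x(u_i,\tau_i)-\operatorname{tr}(VA_i),\tag{6}$$
$$J''[h]\le-\sum_i\Delta_ih_i^2-2(a\circ h)^\top Gh+2T_V(h).$$

For any vector $y$, the inequality $(y+\beta h)^\top G(y+\beta h)\ge0$ implies
$$-2y^\top Gh\le\frac1{2\beta}(y-\beta h)^\top G(y-\beta h).$$
Taking $y=a\circ h$ and using $\kappa\ge1$, we get
$$J''[h]+2\kappa T_W(h)\le-\sum_i\Delta_ih_i^2+h^\top Sh,\tag{7}$$
where the symmetric matrix $S$ is defined by
$$h^\top Sh=\frac1{2\beta}(a\circ h-\beta h)^\top G(a\circ h-\beta h)+2\kappa T_{V+W}(h).$$
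Since $T_{V+W}(h)=\|B^{-1/2}E(V+W)^{1/2}\|_F^2$, we have $S\succeq0$.

**Step 3: A trace bound.** By (6) and the hypothesis,
$$\operatorname{tr}\big((V+W)A_i\big)\le2+\tau_ib_i+s.$$
Moreover, $A_iB^{-1}A_i\preceq\tau_iA_i$. Finally, $(b_i+\beta)^2\le6\beta b_i$ because $1\le b_i/\beta\le3$. Therefore
$$\begin{aligned}
S_{ii}&\le3b_i\tau_i^2+2\kappa\tau_i(2+\tau_ib_i+s)\\
&\le5\kappa\tau_i(1+\tau_ib_i)+2\kappa s\tau_i\ \le\ \tfrac12(\Delta_i+4\kappa s\tau_i),
\end{aligned}$$
where the last step uses $b_i\ge10\kappa$.

Let $H=\operatorname{diag}(\Delta_i+4\kappa s\tau_i)$. The positive semidefinite matrix $H^{-1/2}SH^{-1/2}$ has trace at most $m/2$, so at least $m/2$ of its eigenvalues are at most one. Thus $h^\top Sh\le h^\top Hh$ on a subspace of dimension at least $m/2$. Substituting in (7) completes the proof. ∎

### C.2 Proof of Lemma 5.2

Let
$$\lambda_j=\frac{q\,f_j(u)^{q-1}}{(M+1)f_j(u^0)^q},\qquad W=-\sum_{j=0}^M\lambda_j\nabla f_j(B(u))\succeq0.$$
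Then $\partial_i\Phi=\partial_iJ+(1-2u_i)/K-\operatorname{tr}(WA_i)$. As $K\ge3$, the hypothesis gives $\operatorname{tr}(WA_i)\le\partial_iJ+1$ for every free $i$.

Lemma 5.1 with $s=0$ provides a subspace of dimension greater than $M+1$. It contains a unit vector $h$ with $f_j'[h]=0$ for $j=0,\dots,M$. For this vector, the last term of (3) has second derivative $\sum_j\lambda_jf_j''[h]$, which is at most $2\kappa T_W(h)$ by Definition 2.1. Hence
$$\Phi''[h]\le J''[h]+2\kappa T_W(h)-\frac2K\le-\frac2K.\qquad∎$$

### C.3 Existence

Let $\bar\Phi=\Phi(u^0)+1$, which does not depend on $q$, and let
$$\mathcal U=\{u\in[0,1]^K:\ B(u)\succ0,\ \Phi(u)\le\bar\Phi\}.$$
The criterion $f_0$ is bounded on $\mathcal U$. Hence $B(u)$ is bounded away from singularity there, and $\mathcal U$ is compact. By (1) and (2),
$$\bar\Phi\le|u^0|+30\kappa\,d(w)+9/4.$$

Suppose $u\in\mathcal U$ has at most $2M+2$ free coordinates. Round them up and undo the preprocessing to obtain $N$. Then $\lfloor w\rfloor\le N\le\lceil w\rceil$ and $B(N)\succ0$. All terms in (3) are nonnegative, so
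$$|N|\le n_0+\bar\Phi+2M+2\le|w|+31\kappa\,d(w)+2M+5,\tag{8}$$
$$f_j(N)\le\big((M+1)\bar\Phi\big)^{1/q}f_j(w).\tag{9}$$

Now let $u$ minimise $\Phi$ over $\mathcal U$, and hence over all $u\in[0,1]^K$ with $B(u)\succ0$. It has no saturated coordinate, since raising one would decrease the second term of (3) without increasing the others. On the free coordinates, its gradient vanishes and its Hessian is positive semidefinite. By Lemma 5.2, at most $2M+2$ coordinates are free.

Thus, for every $q$, some $N$ satisfies (8) and (9). There are finitely many candidates, so one of them does so for infinitely many $q$. For that design, $f_j(N)\le f_j(w)$ for all $j$.

### C.4 Running Time

Let the criteria be linear, so that $\kappa=1$. By (1) and (2), $\bar\Phi\le31K+3$. Choose
$$q=\big\lceil(2/\xi)\log\big((M+1)\bar\Phi\big)\big\rceil.$$
The factor in (9) is then at most $e^{\xi/2}\le1+\xi$.

For $u\in\mathcal U$, we have $f_0(u)\le2D$. This implies $B(u)^{-1}\preceq2D\,B(u^0)^{-1}$, so $\tau_i(u)\le2D$. For a unit vector $h$, it follows that $\|B^{-1/2}EB^{-1/2}\|\le2DK$. If $|t|\le1/(4qDK)$, then
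$$B(u+th)\succeq\Big(1-\frac1{2q}\Big)B(u).$$
Along this segment, each $\tau_i$ and each $f_j^q$ therefore at most doubles. Moreover, the $k$th derivative of any linear criterion, including $\tau_i$, is at most $k!(4DK)^k$ times its value in absolute value. The partial derivatives of $\psi$ of order at most three are polynomially bounded on $[0,1]\times[0,4D]$.

The chain rule now gives a number $\Gamma\ge4qDK$, polynomial in $K,D,M,1/\xi$, with the following property. For $u\in\mathcal U$, unit $h$, and $|t|\le1/\Gamma$ with $u+th\in[0,1]^K$, the first three derivatives of $t\mapsto\Phi(u+th)$ are at most $\Gamma$ in absolute value.

Set $\delta=1/(2K\Gamma)$. The steps of the algorithm change $\Phi$ as follows.

- Step 1 increases it by at most $1/(2K)$, and Step 2 does not increase it. Together they occur at most $K$ times.
- Step 4 changes it by at most $-\delta/2+\Gamma\delta^2/2\le-\delta/4$.
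- By Lemma 5.2, Step 5 changes it by at most $-\delta^2/K+\Gamma\delta^3/6\le-\delta^2/(2K)$.

Steps 4 and 5 stay inside the cube because Step 1 did not apply. By induction, all iterates lie in $\mathcal U$. Since $\Phi\ge0$, Step 3 is reached within $K+2K\bar\Phi/\delta^2$ iterations. The output satisfies (8) and (9). ∎

## Appendix D: Proofs of Corollary 4.2 and Theorem 4.3

**Proof of Corollary 4.2.** Apply Theorem 4.1 with $M=0$, $\kappa=1$, and the prior $\Lambda-(1-\varepsilon)B(w)$. The matrix of $w$ becomes $\varepsilon B(w)\succ0$, and its effective dimension becomes $d(w)/\varepsilon$. Positive definiteness of the output means precisely that $B(N)\succ(1-\varepsilon)B(w)$. ∎

**Proof of Theorem 4.3.** We may assume $\varepsilon<1$. For $t\in(0,1)$, the design $w_t=(1-t)w$ satisfies $B(w_t)\succeq(1-t)B(w)$. Hence
$$d(w_t)\le d(w),\qquad(1-t)f_j(w_t)\le f_j(w).$$
Any integer design $N\le\lceil w_t\rceil$ respects the capacities.

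For the first bound, apply Theorem 4.1 to $w_t$ with $t=(31\kappa d+2M+5)/n$. The output has size at most $n$ and satisfies $f_j(N)\le f_j(w_t)$.

For the second, apply Corollary 4.2 to $w_t$ with accuracy $t=6\sqrt{d/n}$. Since $tn=36d/t\ge31d/t+5$, the output has size at most $n$. It satisfies
$$B(N)\succeq(1-t)^2B(w)\succeq(1-2t)B(w).$$

Taking $w$ optimal and using Proposition 3.1 gives the order of $\ell(n,d,M)$. ∎

## Appendix E: Proof of Theorem 4.4

We now allow the objectives to increase slightly, and repair them all with one reserve design. In place of $M$ tangent constraints, we remove the leading singular directions of the matrix of tangents. Bansal et al. (2023) use a similar removal in matrix discrepancy.

**Step 1: The reserve.** Let $v$ maximise $\log\det B(v)$ subject to $v\ge0$ and $|v|=n$. As in Kiefer and Wolfowitz (1960), differentiating towards $ne_i$ gives $n\tau_i(v)\le d(v)$. Thus $P=B(v)/n$ satisfies
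$$\operatorname{tr}(P^{-1}A_i)\le\gamma\qquad\text{for all }i.\tag{10}$$
No preprocessing is used here. Let
$$u^0=w-\lfloor w\rfloor,\qquad\widetilde B(u)=B(\lfloor w\rfloor+u)+8\gamma P.$$
Define $\tau_i$, $T_W$ and $J$ using $\widetilde B$, with $\kappa=2$. By (10), $\tau_i\le1/8$ throughout the cube. By (2), $J(u^0)\le|u^0|+60\gamma$.

Let $\theta_j(u)$ be the least $\theta\ge0$ such that
$$f_j\big(\widetilde B(u)+\theta P\big)\le f_j\big(\widetilde B(u^0)\big).$$
It is finite and nonincreasing in each coordinate of $u$. Write $f_j(B)=\operatorname{tr}(Q_jB^{-1})$ and $C_j=\widetilde B(u)+\theta_jP$. Let $W_j$ be the multiple of $C_j^{-1}Q_jC_j^{-1}$ with $\operatorname{tr}(W_jP)=1$.

Where $\theta_j>0$, implicit differentiation gives $\theta_j'[h]=-\operatorname{tr}(W_jE)$ and
$$\theta_j''[h]=2\big\|C_j^{-1/2}\big(E+\theta_j'[h]P\big)W_j^{1/2}\big\|_F^2\le4T_{W_j}(h)+\frac{\theta_j'[h]^2}{2\gamma}.\tag{11}$$
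The inequality uses $\|X+Y\|_F^2\le2\|X\|_F^2+2\|Y\|_F^2$ and $C_j\succeq\widetilde B\succeq8\gamma P$.

**Step 2: The potential.** Let $\chi(t)=e^t-1-t-t^2/2$ for $t\ge0$, and $\chi(t)=0$ for $t<0$. This function is $C^2$. For $t\ge0$,
$$0\le\chi'\le\chi''\le e^t\le3(1+\chi).\tag{12}$$
The last inequality follows from $t\le e^{t-1}$ and $t^2\le4e^{t-2}$. Set
$$\eta=\frac1\gamma\sqrt{\frac{\log(2Mn)}{\log(2n)}}\ \ge\ \frac1\gamma,\qquad b=50\eta\gamma^2,$$
and define
$$Z(u)=e^{\eta(J(u)-J(u^0))}+\sum_{j=1}^M\big(1+\chi(\eta\theta_j(u))\big),$$
$$\Psi(u)=\frac1\eta\log Z(u)+b\log\Big(1+\sum_iu_i(1-u_i)\Big).$$
The function $\Psi$ is $C^2$. Indeed, at the boundary of $\{\theta_j>0\}$, the implicit function extends smoothly to negative values, on which $\chi$ vanishes.

Let $u$ minimise $\Psi$ over the cube, and let $m$ be its number of free coordinates. As in Appendix C.3, none of them is saturated.

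**Step 3: At most four coordinates are free.** Suppose that $m\ge5$. At $u$, let
$$p_0=\frac{e^{\eta(J(u)-J(u^0))}}Z,\qquad\lambda_j=\frac{\chi'(\eta\theta_j)}Z,\qquad\mu_j=\frac{\chi''(\eta\theta_j)}Z,\qquad s=\frac b{1+\sum_iu_i(1-u_i)}.$$
By (12), $\lambda_j\le\mu_j$ and $\sum_j\mu_j\le3$. Indices with $\theta_j=0$ have $\lambda_j=\mu_j=0$, and we omit them. Also, $s\ge b/(1+m/4)\ge2b/m$.

Let $W=p_0^{-1}\sum_j\lambda_jW_j$. Stationarity in a free coordinate gives
$$\operatorname{tr}(WA_i)=\partial_iJ+\frac s{p_0}(1-2u_i)\le\partial_iJ+\frac s{p_0}.$$
By Lemma 5.1 and $\tau_i\le1/8$, there is a subspace of dimension at least $m/2$ on which
$$p_0\big(J''[h]+4T_W(h)\big)\le s\|h\|^2.\tag{13}$$

Next, consider the matrix with columns indexed by the free coordinates and entries
$$Y_{ji}=\sqrt{\mu_j}\,\big\langle P^{1/2}W_jP^{1/2},\ P^{-1/2}A_iP^{-1/2}\big\rangle.$$
The Frobenius norm of a positive semidefinite matrix is at most its trace. Hence $Y$ is a product of two matrices with Frobenius norms at most $\sqrt3$ and $\gamma\sqrt m$, and its singular values sum to at most $\gamma\sqrt{3m}$. At most $m/4$ of them exceed $4\gamma\sqrt{3/m}$. Thus, on a subspace of codimension at most $m/4$,
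$$\sum_j\mu_j\theta_j'[h]^2=\|Yh\|^2\le\frac{48\gamma^2}m\|h\|^2.\tag{14}$$

Since $m/2-m/4-1>0$, some unit vector $h$ satisfies (13), (14) and $J'[h]=0$. Using $(\log Z)''\le Z''/Z$, inequality (11) and $\eta\ge1/\gamma$, we obtain
$$\Psi''[h]\le p_0\big(J''[h]+4T_W(h)\big)+2\eta\sum_j\mu_j\theta_j'[h]^2-2s\le\frac{96\eta\gamma^2}m-s<0.$$
This contradicts minimality, so $m\le4$.

**Step 4: Completing the design.** Let $\rho=\gamma\sqrt{\log(2Mn)\log(2n)}$. We have
$$\Psi(u)\le\Psi(u^0)\le\frac{\log(M+1)}\eta+b\log(1+n)\le51\rho.$$
Hence $J(u)\le J(u^0)+51\rho$. By (12), $\theta_j(u)\le51\rho+2\gamma$ for every $j$. Let $N^1=\lfloor w\rfloor+\lceil u\rceil$ and $R=51\rho+10\gamma$. Then
$$|N^1|\le|w|+60\gamma+51\rho+4,\qquad f_j\big(B(N^1)+RP\big)\le f_j(w).$$

Apply Corollary 4.2 with $\varepsilon=1/2$ to the prior $(2R/n)\Lambda$ and the design $(2R/n)v$. Their matrix is $2RP$, and their effective dimension is $d(v)\le\gamma$. We obtain an integer design $N^2$ with
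$$\frac{2R}n\Lambda+\sum_iN_i^2A_i\succeq RP,\qquad|N^2|\le2R+62\gamma+5.$$
For $N=N^1+N^2$, it follows that $(1+2R/n)B(N)\succeq B(N^1)+RP$. Since $\rho\ge\gamma\log2\ge\log2$, there is a universal constant $C_1$ such that
$$|N|\le|w|+C_1\rho,\qquad f_j(N)\le(1+C_1\rho/n)f_j(w).$$

If $C_1\rho<n$, applying this construction to $(1-C_1\rho/n)w$ proves the theorem with $C=2C_1$. Otherwise, the claim holds with $N=0$. ∎
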